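# Power-Mean Elicitation Via Interval Counting

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Becquey, Cousins, Wei, Zeng, and Zick state minimax bounds on the number of comparisons needed to learn a weighted power-mean malfare concept to accuracy ε. We give a short, elementary proof of all parts of their theorem, for known weights, disutilities in $[0,1]$, noiseless answers, and deterministic search. The upper bounds come from bisection, and every lower bound comes from one count of intervals. A separate argument shows that for ε ≤ 1/8, bisection is within one query of optimal, whatever the weights and the search interval.

## KEYWORDS

Comparison Queries; Power Means; Query Complexity

## 1 INTRODUCTION

A person or a language model choosing between policies must weigh the average harm against the harm to the worst-off group. Weighted power means describe this tradeoff with a single exponent, and they have an axiomatic justification as measures of *malfare* [4]. Power means can be learned from recorded decisions [8], and fairness objectives of other kinds can be elicited by asking for comparisons [6]. Becquey et al. [1] bring these threads together and study the question:

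*how many comparisons does it take to identify a power mean up to error ε?*

Their answer [1, Theorem 2.3] consists of upper and lower bounds for every ε, an estimate with bounded additive error for small ε, and a rate for many equally weighted groups. They prepare for it with an exact formula for the distance between two power means, and with an additive upper bound on that distance.

**Contributions.** Section 2 proves the whole theorem without the exact formula, without evaluating the additive distance, and without differentiating a power mean. The key observation is that a search with $N$ queries splits the range of exponents into at most $2^N$ intervals of diameter at most $2\varepsilon$. Summing over these intervals in three ways gives the three lower bounds. The argument also removes a "$-1$" from the first bound and makes the constants explicit. Section 3, which the theorem does not need, shows that "small ε" can always be taken to mean $\varepsilon\le 1/8$.

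The extended abstract [1] prints no proof, and we know of none elsewhere. Our claim of simplicity therefore rests on the tools avoided, rather than on a line-by-line comparison.

The additive distance and its use in binary search are due to [1]. Counting answer sequences to obtain a cover is standard; see Kulkarni, Mitter, and Tsitsiklis [7]. The supremum distance between means goes back to Cargo and Shisha [3], and we use the usual definition of the length of a curve in a metric space [2].

## 2 QUERY COMPLEXITY VIA INTERVAL COUNTING

There are $g\ge2$ groups, with known positive weights $w_1,\dots,w_g$ summing to $1$. (Groups of weight zero can be deleted, and with one group there is nothing to learn.) An *outcome* is a disutility vector $s\in[0,1]^g$; this is the normalization implicit in [1, Eq. (1)]. The power means are

$$M_r(s)=\Big(\sum_i w_is_i^r\Big)^{1/r}\quad(1\le r<\infty),\qquad M_\infty(s)=\max_i s_i .$$

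We use the classical fact that, for each $s$, the map $r\mapsto M_r(s)$ is continuous and nondecreasing on $[1,\infty]$ [5, Chapter II]. Throughout, $1/\infty=0$.

A decision maker has an unknown exponent $p^*\in[q,p]$, where $1\le q<p\le\infty$. A *query* presents two outcomes. The answer names the one with smaller $M_{p^*}$, with ties broken arbitrarily. A deterministic adaptive search is *ε-accurate* if its output $F$ always satisfies $\sup_s|F(s)-M_{p^*}(s)|\le\varepsilon$. Let $N_\varepsilon$ be the least worst-case number of queries of such a search. Our bounds hold whether or not $F$ is required to be a power mean.

**Definition 2.1 (Distances [1]).** The *supremum distance* is $\Delta(a,b)=\sup_s|M_a(s)-M_b(s)|$. An *additive bound* is a symmetric function $D\ge\Delta$ with $D(a,b)=D(a,r)+D(r,b)$ whenever $a\le r\le b$. The least additive bound is denoted $\Delta^*_\uparrow$.

A *partition* of $[a,b]$ is a sequence $a=r_0<\dots<r_k=b$. Its *cells* are the intervals $[r_{j-1},r_j]$, and its *sum* is $\sum_j\Delta(r_{j-1},r_j)$. Then

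$$\Delta^*_\uparrow(a,b)=\text{the supremum of the sums of all partitions of }[a,b]. \tag{1}$$

Indeed, the right side is at least $\Delta(a,b)$. It is additive because, by the triangle inequality, inserting a point never decreases a sum. It is at most any additive bound $D$, since $\sum_j\Delta(r_{j-1},r_j)\le\sum_jD(r_{j-1},r_j)=D(a,b)$. We call $\Delta^*_\uparrow(a,b)$ the *length* of $[a,b]$.

Write $L=\Delta^*_\uparrow(q,p)$. The outcome $(1,0,\dots,0)$ shows that $L\ge\Delta(q,p)>0$. For $x>0$, put

$$B_\varepsilon(x)=\Big\lceil\log_2\Big\lceil\frac{x}{2\varepsilon}\Big\rceil\Big\rceil=\min\{k\in\mathbb Z_{\ge0}:\ x\le2\varepsilon\cdot2^k\}.$$

**Theorem 2.2 (Minimax Query Complexity).** *Fix the weights and $1\le q<p\le\infty$.*

**(a)** *For every $\varepsilon>0$,*
$$B_\varepsilon(\Delta(q,p))\le N_\varepsilon\le B_\varepsilon(L).$$

**(b)** *There is an $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$,*
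$$B_\varepsilon(L)-1\le N_\varepsilon\le B_\varepsilon(L).$$

**(c)** *If the weights are uniform, $p<\infty$, $g\ge2^p$, and $\varepsilon\le1/12$, then*
$$\log_2\frac{\ln(p/q)}{12\varepsilon}\le N_\varepsilon\le B_\varepsilon(\ln(p/q)).$$

These statements give the three assertions of [1, Theorem 2.3]. The lower bound stated there has $\Delta/(2\varepsilon)-1$ where (a) has $\Delta/(2\varepsilon)$. Part (b) bounds the additive error, written there as $\pm\Theta(1)$, by one.

Part (c) gives $N_\varepsilon=\Theta\big(\log\frac{\log(p/q)}{\varepsilon}\big)$ as $g\to\infty$, with absolute constants, whenever $\varepsilon\le\min\{\frac1{12},\frac{\ln(p/q)}{32}\}$. That rate necessarily concerns small ε, since $N_\varepsilon=0$ if $\varepsilon\ge1$ or $\varepsilon\ge\frac12\ln(p/q)$. For $p=\infty$ and $\varepsilon\le 1/12$, applying (c) to the subinterval $[q,\log_2g]$ shows that $N_\varepsilon\to\infty$ with $g$, in agreement with the rate.

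The proof uses two lemmas. The first shows, in particular, that length is finite and depends continuously on the endpoints, even at $\infty$.

**Lemma 2.3 (Length Bounds).** *Let $\lambda=\ln(1/\min_iw_i)$. For $1\le a<b\le\infty$,*

$$\Delta^*_\uparrow(a,b)\le\lambda\Big(\frac1a-\frac1b\Big)\qquad\text{and}\qquad\Delta^*_\uparrow(a,b)\le\ln\frac ba .$$

*Proof.* Both right sides are additive, so it suffices to show that they bound $M_b(s)-M_a(s)$. By homogeneity we may scale a nonzero $s$ up until $\max_is_i=1$. Then $x=\sum_iw_is_i^a$ lies in $[e^{-\lambda},1]$. We have $M_b(s)\le x^{1/b}$, because $s_i^b\le s_i^a$ for finite $b$, and both sides equal $1$ for $b=\infty$. Hence

$$M_b(s)-M_a(s)\le x^{1/b}-x^{1/a}.$$

The right side is at most $1-x^{1/a-1/b}\le\lambda(1/a-1/b)$, using $1-e^{-t}\le t$. It is also at most $1-a/b\le\ln(b/a)$, because the weighted AM–GM inequality gives $x^{1/b}\le\frac ab\,x^{1/a}+1-\frac ab$. ∎

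**Lemma 2.4 (Interval Counting).** *If an ε-accurate search uses at most $N$ queries, then $[q,p]$ has a partition into at most $2^N$ cells $[a,b]$, each with $\Delta(a,b)\le2\varepsilon$.*

*Proof.* The search has at most $2^N$ possible outputs. For each output $F$, let

$$J_F=\bigcap_s\{r\in[q,p]:\ |M_r(s)-F(s)|\le\varepsilon\}.$$

By monotonicity and continuity in $r$, each $J_F$ is a closed interval or empty. Any two of its points are at $\Delta$-distance at most $2\varepsilon$. By accuracy, these sets cover $[q,p]$.

Start at $r_0=q$. As long as $r_j<p$, one of these finitely many closed intervals contains $r_j$ and extends to its right; let $r_{j+1}$ be its right endpoint. No interval is used twice, so we reach $p$ within $2^N$ steps. ∎

*Proof of Theorem 2.2.*

**Upper bounds.** For $m\in(q,p)$, compare $(1,0,\dots,0)$ with the constant outcome whose entries are $w_1^{1/m}$. Their malfares are $w_1^{1/p^*}$ and $w_1^{1/m}$. Since $0<w_1<1$, the answer certifies either $p^*\le m$ or $p^*\ge m$.

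By Lemma 2.3 and the intermediate value theorem, every interval has a *midpoint* that splits its length equally. Starting from $[q,p]$, query the midpoint and keep the certified half. After $B_\varepsilon(L)$ queries the remaining interval has length at most $2\varepsilon$, so the power mean at its midpoint is within ε of $M_{p^*}$. Thus $N_\varepsilon\le B_\varepsilon(L)$. Since $L\le\ln(p/q)$, this proves all three upper bounds.

For the lower bounds, put $N=N_\varepsilon$ and let $P$ be the partition from Lemma 2.4.

**Lower bound in (a).** The triangle inequality along $P$ gives $\Delta(q,p)\le2\varepsilon\cdot2^N$.

**Lower bound in (b).** Since $0<L<\infty$, equation (1) provides a partition $Q$, independent of ε, with sum at least $3L/4$. Let $k$ be its number of cells, and set $\varepsilon_0=L/(8k)$. The common refinement of $P$ and $Q$ has at most $2^N+k$ cells. Each lies inside a cell of $P$, so by monotonicity it contributes at most $2\varepsilon$ to the sum. For $\varepsilon\le\varepsilon_0$, therefore,

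$$\tfrac34L\le2\varepsilon(2^N+k)\le2\varepsilon\cdot2^N+\tfrac14L .$$

Hence $L\le2\varepsilon\cdot2^{N+1}$, that is, $B_\varepsilon(L)\le N+1$.

**Lower bound in (c).** Let $[a,b]$ be a cell of $P$. Give disutility $1$ to $j=\lfloor g2^{-a}\rfloor$ groups and $0$ to the others. Since $g2^{-a}\ge1$, we have $2^{-a-1}\le j/g\le2^{-a}$. So $y=(j/g)^{1/a}$ lies in $[\frac14,\frac12]$. On this outcome $M_a=y$ and $M_b=y^{a/b}$, whence

$$2\varepsilon\ \ge\ y\,(y^{a/b-1}-1)\ \ge\ \Big(1-\frac ab\Big)\,y\ln\frac1y\ \ge\ \frac13\Big(1-\frac ab\Big).$$

The middle step is $e^t-1\ge t$. The last holds because $y\ln(1/y)$ is concave and equals $\frac12\ln2>\frac13$ at both $\frac14$ and $\frac12$.

Thus $1-a/b\le6\varepsilon\le\frac12$, and so $\ln(b/a)\le b/a-1\le12\varepsilon$. Summing over the cells of $P$ gives $\ln(p/q)\le12\varepsilon\cdot2^N$. ∎

## 3 A UNIVERSAL THRESHOLD

The proof of the theorem of [1] is now complete. As in its statement, the threshold $\varepsilon_0$ was chosen after $p$, $q$, and the weights. This supplement removes that dependence.

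**Proposition 3.1.** *For all weights and all $1\le q<p\le\infty$, Theorem 2.2(b) holds with $\varepsilon_0=1/8$.*

Here we do use the exact distance formula [1, Eq. (1)], so we include a proof. Extremal differences of power means were studied much earlier by Shisha and Mond [9]. Let $W$ be the set of subset sums of the weights. For $u\in W$ put $f_u(r)=u^{1/r}$, with $f_0\equiv0$. These are the values of $M_r$ at the vertices of $[0,1]^g$.

**Lemma 3.2 (Vertex Formula).** *For $1\le a<b\le\infty$, we have $\Delta(a,b)=\max_{u\in W}\big(f_u(b)-f_u(a)\big)$.*

*Proof.* Call the maximum $c$. It is nonnegative and is attained at a vertex, so we need only show $M_b(s)\le M_a(s)+c$ for all $s$. In the variables $t_i=s_i^a$, this reads

$$M_{b/a}(t)\le\phi\Big(\sum_iw_it_i\Big),\qquad\phi(x)=(x^{1/a}+c)^a .$$

The left side is a norm of $t$, hence convex. The right side is concave, since $\phi'(x)=(1+cx^{-1/a})^{a-1}$ is nonincreasing. The inequality holds at the vertices of the cube, and therefore on all of it. ∎

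*Proof of Proposition 3.1.* By Lemma 3.2, the integral $\int_a^b\max_{v\in W}f_v'(r)\,dr$ defines an additive bound, so it is at least $\Delta^*_\uparrow(a,b)$. Note that $f_v'(r)=h(f_v(r))/r$, where $h(y)=y\ln(1/y)$ and $h(0)=0$. The function $h$ is concave on $[0,1]$, with maximum $1/e$ at $y=1/e$.

Suppose that $\Delta(a,b)\le\frac14$. There are two cases.

*Some $f_u$ takes the value $1/e$ on $[a,b]$.* Then $f_u$ stays within $\frac14$ of $1/e$ there, and hence in $[\frac19,\frac23]$. We have $h\ge1/(2e)$ at both ends of this range, and so throughout it. Thus $\max_vf_v'\le2f_u'$ on $(a,b)$.

*No $f_u$ takes that value.* Then each curve stays on one side of $1/e$, with $f_0$ below and $f_1$ above. The curves are ordered by their subscripts. Let $f_{u_-}$ be the highest curve below $1/e$, and $f_{u_+}$ the lowest above it. Since $h$ increases up to $1/e$ and decreases afterwards, $\max_vf_v'\le f_{u_-}'+f_{u_+}'$ on $(a,b)$.

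In either case, integration gives $\Delta^*_\uparrow(a,b)\le2\Delta(a,b)$. For $\varepsilon\le1/8$, this applies to every cell of the partition in Lemma 2.4. Summing over the cells yields $L\le4\varepsilon\cdot2^{N_\varepsilon}$, that is, $B_\varepsilon(L)\le N_\varepsilon+1$. ∎
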